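# ON THE ERROR DISTRIBUTION OF WAVELET ESTIMATORS IN NONPARAMETRIC REGRESSION MODELS WITH WIDELY ORTHANT DEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the standardized stochastic error of the linear wavelet estimator at resolution $2^m$ is distributed over the design interval. The design is equispaced, and the errors are widely orthant dependent, with a common distribution of finite variance and dominating coefficients $g(n)$. For bounded, compactly supported scaling functions, the mean error distribution is tight if $\limsup 2^{-m}\log g(n)\le c<\infty$, and it can escape to infinity along a subsequence if $2^{-m}\log g(n)\to\infty$. For the Haar scaling function and every finite $c$ we find all possible subsequential limits. They are the centred laws under which no one-sided normal location mixture has expected log-likelihood ratio above $c$ against $N(0,1)$. This gives the exact worst-case proportion of points missed by normal-type intervals: nominal 95% intervals can miss almost every point once $c\ge0.35$. For the Haar estimator with strictly sub-Gaussian errors we also find the exact worst-case inflation of the integrated variance. It equals $1+(1+o(1))(9c)^{1/3}$ as $c\to0$ and $4c+O(\log c)$ as $c\to\infty$.

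**2020 Mathematics Subject Classification:** 62G08, 62G15, 60F05.

**Key words and phrases:** wavelet estimator, widely orthant dependent random variables, dominating coefficients, limit laws, average coverage.

## 1. INTRODUCTION

We work with the fixed design regression model
$$Y_{ni}=f(t_{ni})+\varepsilon_i,\qquad 1\le i\le n,\ n\ge1,\tag{1.1}$$
in which $f$ is an unknown function on $[0,1]$ and one error sequence $\{\varepsilon_i\}$ serves for all sample sizes. The wavelet estimator of Antoniadis et al. [1] is
$$f_n(t)=\sum_{i=1}^n w_{ni}(t)Y_{ni},\qquad w_{ni}(t)=\int_{A_{ni}}2^m\sum_{j\in\mathbb Z}\varphi(2^mt-j)\varphi(2^ms-j)\,ds.\tag{1.2}$$
Here $\varphi$ is a scaling function, $m=m(n)$ is the resolution level, and the intervals $A_{ni}\ni t_{ni}$ partition the design interval.

Asymptotic normality of (1.2) was proved by Antoniadis et al. [1] for independent errors, by Li et al. [12] for associated errors, and by Li and Guo [11] for strongly mixing errors. Tang et al. [15] gave Berry–Esseen bounds for linear processes with asymptotically negatively associated innovations. El Alem et al. [6] studied normal approximation for regression estimators under linearly extended negative quadrant dependence. All these conditions restrict the dependence between sums of errors. The following condition, due to Wang et al. [17], restricts only orthant probabilities.

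**DEFINITION 1.1.** Let $g\ge1$. A vector $(X_1,\dots,X_n)$ is *$g$-WOD* if, for all real $x_1,\dots,x_n$,
$$P\Big(\bigcap_i\{X_i>x_i\}\Big)\le g\prod_iP(X_i>x_i),\qquad P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le g\prod_iP(X_i\le x_i).$$
A sequence is *widely orthant dependent* (WOD) with *dominating coefficients* $g(n)$ if its first $n$ terms are $g(n)$-WOD for every $n$.

Consistency of regression estimators with WOD errors has been treated by Xia et al. [19], He [7] and Ding and Chen [5], among others. Our starting point is the paper of Wang, Wu and Wang [18], who proved consistency of (1.2) with coefficients as large as $e^{n^\varrho}$. Their simulations report mean square errors averaged over the design interval, together with histograms that look normal, and they point to normal-based inference as a consequence.

What do such large coefficients actually permit? At one point, the Bernstein inequality of [19] bounds the error only by a multiple of $\sqrt{\log g(n)}$ standard errors. However, the estimator uses about $2^m$ disjoint windows of data, and the single number $g(n)$ must cover all of them at once. We therefore ask *which distributions the standardized errors can form across the design interval*. To our knowledge this question has not been considered.

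The answer is governed by $2^{-m}\log g(n)$. Theorem 2.1 shows that this ratio gives the threshold for all the scaling functions considered. The principal results, Theorems 2.2–2.4, are exact and concern the Haar scaling function, which is the one simulated in [18]. They give the set of limit laws, the worst-case average coverage and, for strictly sub-Gaussian errors, the worst-case integrated variance.

Several ingredients come from elsewhere. Coverage averaged over the design goes back to Wahba [16] and Nychka [13], and Armstrong et al. [2] study its worst case under moment constraints. Mixtures of exponentials are the device of Robbins [14], and Larsson et al. [10] describe their role in testing one-sided sub-Gaussian hypotheses. Our functional $J$ is a likelihood ratio for the mixture model of Kiefer and Wolfowitz [9]. Non-normal limits with prescribed marginals have been constructed, by other methods, for pairwise independent variables by Janson [8] and Avanzi et al. [3].

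Section 2 states the results and gives numerical values. Section 3 contains the lemmas and Section 4 the proofs. We write $x^\pm=\max(\pm x,0)$, $K=K_n=2^{m(n)}$ and $N=n/K$. The letter $C$ denotes positive constants, and $\delta_x$ is the unit mass at $x$. Weak convergence is metrized by $\beta(\nu,\nu')=\sup|\int h\,d\nu-\int h\,d\nu'|$, the supremum being over 1-Lipschitz $h$ with $|h|\le1$.

## 2. MAIN RESULTS AND NUMERICAL VALUES

**2.1. Main results.** The following assumptions hold throughout.

$(A_1)$ $\varphi$ is bounded and measurable, vanishes outside $[-D,D]$, and satisfies $\int\varphi=1$ and $\sum_j\varphi(x-j)=1$ for all $x$.

$(A_2)$ $A_{ni}=[(i-1)/n,i/n)$, the level $m(n)$ is nondecreasing, $2^m\to\infty$ and $2^m/n\to0$.

$(A_3)$ The errors have a common distribution $F$, which is arbitrary with mean 0 and variance 1.

Assumption $(A_1)$ covers the Daubechies scaling functions and the Haar function $\varphi=I_{[0,1)}$. Put $\kappa=1$ in the Haar case and $\kappa=8D+2$ otherwise. For $0\le c<\infty$, let $\mathcal E_c$ be the class of WOD sequences with marginal $F$ and coefficients satisfying
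$$\limsup_{n\to\infty}2^{-m}\log g(n)\le c.$$

Define the standardized error, with $0/0=0$, by
$$Z_n(t)=\frac{f_n(t)-Ef_n(t)}{\sigma_n(t)},\qquad \sigma_n(t)=\Big(\sum_i w_{ni}^+(t)^2\Big)^{1/2}+\Big(\sum_i w_{ni}^-(t)^2\Big)^{1/2}.$$
In the Haar case $\sigma_n(t)$ is the standard error under independence. In general it exceeds that standard error by a factor of at most $\sqrt2$. The *error distribution* and its mean are
$$\hat\nu_n(B)=\operatorname{Leb}\{t\in[0,1]:Z_n(t)\in B\},\qquad \bar\nu_n=E\hat\nu_n.$$

For a probability measure $\pi$ on $\mathbb R$, put
$$L_\pi(x)=\int e^{sx-s^2/2}\,\pi(ds),\qquad \ell_\pi=\log L_\pi.$$
Thus $L_\pi$ is the likelihood ratio of $\pi*N(0,1)$ to $N(0,1)$. Let $\Pi$ consist of the compactly supported $\pi$ that have an atom at 0 and are carried by $[0,\infty)$ or by $(-\infty,0]$. Define
$$J(\nu)=\sup_{\pi\in\Pi}\int\ell_\pi\,d\nu,\qquad \mathcal H_c=\Big\{\nu:\int x\,d\nu=0,\ J(\nu)\le c\Big\}.$$
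By Lemma 3.3 below, $\mathcal H_0$ consists of the laws with $\int e^{sx}d\nu\le e^{s^2/2}$ for all real $s$.

The first result locates the threshold.

**THEOREM 2.1.** (i) *For errors in $\mathcal E_c$, the sequence $\{\bar\nu_n\}$ is tight and all its limit points belong to $\mathcal H_{\kappa c}$.*

(ii) *Let $g(n)\ge1$ satisfy $2^{-m}\log g(n)\to\infty$. There are a WOD sequence with marginal $F$ and coefficients $g(n)$, and sample sizes $n_k\to\infty$, such that $\hat\nu_{n_k}([-z,z])\to0$ in probability for every $z>0$.*

The second shows that for the Haar estimator there is no further restriction.

**THEOREM 2.2.** *Let $\varphi$ be the Haar function and $0\le c<\infty$. There is one sequence in $\mathcal E_c$ for which every $\nu\in\mathcal H_c$ is the limit in probability of a subsequence of $\{\hat\nu_n\}$. Hence, for every $F$, the limit points of $\{\bar\nu_n\}$ that occur in $\mathcal E_c$ form exactly the set $\mathcal H_c$.*

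We turn to the intervals $f_n(t)\pm z\sigma_n(t)$, where $z>0$. The proportion of points at which the open interval misses $Ef_n(t)$ is $M_n(z)=\hat\nu_n(\{|x|\ge z\})$. Put
$$\rho_{p,z}=(1-p)\delta_0+\tfrac p2(\delta_z+\delta_{-z}),\qquad \alpha_c(z)=\max\{p\in[0,1]:J(\rho_{p,z})\le c\}.$$

**THEOREM 2.3.** (i) *For errors in $\mathcal E_c$ and every $\delta>0$, we have $P(M_n(z)>\alpha_{\kappa c}(z)+\delta)\to0$.*

(ii) *In the Haar case there is a sequence in $\mathcal E_c$ for which $M_n(z)\to\alpha_c(z)$ in probability along a subsequence.*

(iii) *We have*
$$\alpha_0(z)=\min\Big\{1,\ \inf_{s>0}\frac{e^{s^2/2}-1}{\cosh sz-1}\Big\}.$$
*Moreover, $\alpha_c(z)=1$ if and only if $c\ge c^*(z)$, where*
$$c^*(z)=-\tfrac12\log(1-b(z)^2),\qquad b(z)=\sup_{s>0}\frac{(\cosh sz-e^{s^2/2})^+}{\sinh sz}.$$

The last result concerns the variance part of the global mean square error. Put $V(c)=\sup\{\int x^2d\nu:\nu\in\mathcal H_c\}$.

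**THEOREM 2.4.** *Let $\varphi$ be the Haar function, and let $F$ be strictly sub-Gaussian, that is, $\int e^{sx}dF\le e^{s^2/2}$ for all $s$. Then*
$$\sup_{\mathcal E_c}\ \limsup_{n\to\infty}\ \frac n{2^m}\int_0^1\operatorname{Var}f_n(t)\,dt=V(c).$$
*The function $V$ is finite and concave, $V(0)=1$, and*
$$V(c)=1+(1+o(1))(9c)^{1/3}\quad(c\to0),\qquad V(c)=4c+O(\log c)\quad(c\to\infty).$$

**REMARK 2.1.** Independent errors give the limit 1 in Theorem 2.4. So coefficients with $\log g(n)=o(2^m)$ cost nothing in the leading constant, whereas the cost of a small positive $c$ is of order $c^{1/3}$. The assumption on $F$ holds for the normal and the standardized uniform distribution, the two marginals simulated in [18].

**REMARK 2.2.** If $(Ef_n-f)/\sigma_n\to0$ in Lebesgue measure, then replacing $Ef_n$ by $f$ changes no limit point. Theorems 2.1, 2.2 and 2.3(i) then hold for $f_n-f$. For Lipschitz $f$ this is so when $2^m/n^{1/3}\to\infty$.

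**REMARK 2.3.** Let $2^m\asymp n^{1-\mu}$ and $g(n)=e^{n^\varrho}$. The threshold in Theorem 2.1 is $\varrho=1-\mu$. For bounded errors and smooth $f$ and $\varphi$, Theorem 2.2 of [18] gives strong consistency whenever $\varrho<\mu$. With $\mu=2/3$ there is thus a range $1/3<\varrho<2/3$ in which the estimator is strongly consistent, although no fixed multiple of $\sigma_n$ guarantees positive average coverage.

**REMARK 2.4.** For scaling functions other than Haar we prove the inclusion in Theorem 2.1(i), but we do not determine the exact set of limits.

**2.2. Numerical values.** Evaluating the formulas of Theorem 2.3(iii) gives the following rounded values.

| $z$ | 1.645 | 1.96 | 2.576 | 2.71 |
|---|---|---|---|---|
| normal miss probability | 0.10 | 0.05 | 0.01 | 0.007 |
| $\alpha_0(z)$ | 0.37 | 0.24 | 0.070 | 0.0495 |
| $c^*(z)$ | 0.137 | 0.348 | 0.98 | 1.16 |

When $\log g(n)=o(2^m)$, the value $z=2.71$ guarantees asymptotic average coverage of 95% for every $\varphi$ satisfying $(A_1)$. For the Haar estimator, $z=1.96$ guarantees only about 76%, and it guarantees nothing once $c\ge0.35$.

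Case 2 of the simulations in [18] has $2^m\approx n^{1/3}$ and a bound $\exp(Cn^{1/2})$ on $g(n)$, which lies above the threshold. The errors there come in independent pairs, and this explains the normal histograms. By Theorem 2.1(ii), the same marginal and the same bound on $g(n)$ also allow the average coverage to tend to zero along a subsequence.

## 3. SOME LEMMAS

The first lemma collects standard facts; see [17]. Part (i) follows by writing each $h_i$ as an integral of indicators of half-lines, and part (ii) is immediate from the definition.

**LEMMA 3.1.** (i) *If $(X_i)$ is $g$-WOD and the functions $h_i\ge0$ are all nondecreasing or all nonincreasing, then $E\prod h_i(X_i)\le g\prod Eh_i(X_i)$.*

(ii) *The $g$-WOD property is preserved by taking subvectors, by coordinatewise nondecreasing maps, and by mixing laws with the same marginals. Joining independent vectors multiplies their coefficients.*

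Let $I_n=[2D/K,1-2D/K]$. Call $[(j-1)/K,j/K)$ the $j$th *cell*, let $B_{nj}$ be the set of $i$ for which $A_{ni}$ lies in that cell, and put $T_{nj}=|B_{nj}|^{-1/2}\sum_{i\in B_{nj}}\varepsilon_i$.

**LEMMA 3.2.** *The following hold for large $n$.*

(i) *For $t\in I_n$ we have $\sum_iw_{ni}(t)=1$, $|w_{ni}(t)|\le C/N$ and $C^{-1}\le N\sigma_n(t)^2\le C$. Also $w_{ni}(t)=0$ if $|i-nt|>2DN+1$.*

(ii) *In the Haar case, for $t$ in the $j$th cell, $N\sigma_n(t)^2=1+O(1/N)$ and $E(Z_n(t)-T_{nj})^2\le C/N$, whatever the dependence between the errors.*

*Proof.* The kernel in (1.2) is bounded by $CK$, vanishes for $|t-s|>2D/K$, and has integral 1 in $s$. This gives (i), with the lower bound on $\sigma_n$ following from the Cauchy–Schwarz inequality.

In (ii), $|B_{nj}|=N+O(1)$. The weights equal $1/N$ on $B_{nj}$, lie in $[0,1/N]$ at two further indices at most, and vanish elsewhere. Hence the coefficient vectors of $Z_n(t)$ and $T_{nj}$ are at $\ell^1$ distance $O(N^{-1/2})$, and Minkowski's inequality applies. ∎

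We write $J(X)$ for the value of $J$ at the law of $X$.

**LEMMA 3.3.** (i) *For $\pi\in\Pi$, the function $\ell_\pi$ is convex, Lipschitz and bounded below. Hence $J$ is convex and weakly lower semicontinuous, and $J(E[X\mid\mathcal F])\le J(X)$ for integrable $X$.*

(ii) *The inequality $\int\ell_\pi d\nu\le J(\nu)$ holds for every $\pi$ carried by $[0,\infty)$ or by $(-\infty,0]$, provided that $\pi(\{0\})>0$ or $\nu$ has bounded support.*

(iii) *If $|X|,|X'|\le R$, then $|J(X)-J(X')|\le R\,E|X-X'|$.*

(iv) *$J(\nu)=0$ if and only if $\int e^{sx}d\nu\le e^{s^2/2}$ for all real $s$.*

(v) *$J(\rho_{1,z})=c^*(z)$.*

*Proof.* (i) The function $\ell_\pi$ is the logarithm of a Laplace transform. Its derivative lies in the convex hull of the support of $\pi$, and $\ell_\pi\ge\log\pi(\{0\})$.

(ii) If $\pi(\{0\})>0$, move the mass outside $[-a,a]$ to 0. The new function $\ell$ is at least $\log\int_{[-a,a]}e^{sx-s^2/2}\pi(ds)$, which increases to $\ell_\pi$ as $a\to\infty$. Monotone convergence gives the claim. In the other case use $\ell_{(1-\lambda)\pi+\lambda\delta_0}\ge\ell_\pi+\log(1-\lambda)$ and let $\lambda\downarrow0$.

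(iii) For $|x|\le R$, replacing an $s$ with $|s|>R$ by $R\operatorname{sign}s$ increases $e^{sx-s^2/2}$. So the supremum can be restricted to $\pi$ carried by $[-R,R]$, and then $|\ell_\pi'|\le R$.

(iv) The "if" part is Jensen's inequality. Conversely, take $\pi=(1-\lambda)\delta_0+\lambda\delta_s$. As $\lambda\downarrow0$, the function $\lambda^{-1}\ell_\pi(x)$ increases to $e^{sx-s^2/2}-1$, whose integral is therefore nonpositive.

(v) Write $b=b(z)$. The ratio defining $b$ is less than 1, tends to 0 as $s\to0$, and vanishes for large $s$. So $b<1$, and the supremum is attained. By the definition of $b$, every $\pi$ carried by $[0,\infty)$ satisfies
$$\tfrac12(1-b)L_\pi(z)+\tfrac12(1+b)L_\pi(-z)\le1.\tag{3.1}$$
The arithmetic–geometric mean inequality gives $(1-b^2)L_\pi(z)L_\pi(-z)\le1$. By symmetry, $J(\rho_{1,z})\le c^*(z)$.

If $b>0$, let $s$ attain it and take $\pi=(1-\lambda)\delta_0+\lambda\delta_s$. Then (3.1) is an equality for every $\lambda$. As $\lambda$ runs from 0 to 1, the ratio $L_\pi(z)/L_\pi(-z)$ runs from 1 to $e^{2sz}$. Since $b<\tanh sz$, it equals $(1+b)/(1-b)$ for some $\lambda\in(0,1)$. For this $\lambda$ the two terms in (3.1) are equal, so the bound is attained. ∎

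The next lemma shows that disjoint windows share the single allowance $\log g$.

**LEMMA 3.4.** *Let $(\varepsilon_1,\dots,\varepsilon_n)$ be $g$-WOD with marginals $F$. Let $B_1,\dots,B_l$ be disjoint index sets and $W_j=\sum_{i\in B_j}v_i\varepsilon_i$. Suppose that $|v_i|\le\eta\le1$ and that $\|v^+\|_j+\|v^-\|_j=1$ for each $j$, where $\|\cdot\|_j$ is the Euclidean norm over $B_j$. Then, for $\pi\in\Pi$ and every event $\Omega'$ of positive probability,*
$$\sum_{j=1}^lE[\ell_\pi(W_j)\mid\Omega']\le2\log\frac g{P(\Omega')}+\frac{l\,\omega(\eta)}{P(\Omega')},\tag{3.2}$$
*where $\omega$ depends only on $\pi$ and $F$, and $\omega(\eta)\to0$ as $\eta\to0$. If all $v_i\ge0$, the factor 2 can be dropped. If in addition $F$ is strictly sub-Gaussian, one can take $\omega=0$.*

*Proof.* First let $0\le v_i\le\eta$ and assume only $\|v\|_j\le1+\eta$. We allow a different $\pi_j$ for each $j$, provided that all are carried by $[0,a]$ or all by $[-a,0]$. Put
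$$\delta=\max\big\{\eta^{1/2},\ (E[\varepsilon_1^2;|\varepsilon_1|>\eta^{-1/2}])^{1/2}\big\},$$
which tends to 0 with $\eta$. Let $X_i$ be $\max(-\delta,\min(v_i\varepsilon_i,\delta))$ minus its mean. Then $|X_i|\le2\delta$ and $EX_i^2\le v_i^2$, so for $|s|\le a$,
$$Ee^{sX_i}\le\exp(s^2v_i^2e^{2a\delta}/2).$$
Also
$$E|v_i\varepsilon_i-X_i|\le2\delta^{-1}v_i^2E[\varepsilon_1^2;|\varepsilon_1|>\delta/\eta]\le2\delta v_i^2.$$

Put $S_j=\sum_{i\in B_j}X_i$. All the $s_j$ below have the same sign, so Lemma 3.1 gives
$$E\exp\sum_j\ell_{\pi_j}(S_j)=\int E\exp\sum_j\Big(s_jS_j-\frac{s_j^2}2\Big)\prod_j\pi_j(ds_j)\le g\exp\Big(\frac{la^2}2\big((1+\eta)^2e^{2a\delta}-1\big)\Big).$$
Apply Jensen's inequality conditionally on $\Omega'$. Then replace $S_j$ by $W_j$, using that $\ell_{\pi_j}$ is $a$-Lipschitz. This proves (3.2) without the factor 2. If $F$ is strictly sub-Gaussian and $\|v\|_j=1$, the same calculation works without truncation and gives $\omega=0$.

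For signed weights, put $p_j=(\|v^+\|_j+\sqrt\eta)/(1+2\sqrt\eta)$. Write $W_j=p_jW_j'-(1-p_j)W_j''$, where $W_j'$ and $W_j''$ have the weights $v_i^+/p_j$ and $v_i^-/(1-p_j)$. These weights satisfy the conditions of the first case with $3\sqrt\eta$ in place of $\eta$. Convexity of $\ell_\pi$ and concavity of the logarithm give
$$\ell_\pi(W_j)\le p_j\ell_\pi(W_j')+(1-p_j)\ell_\pi(-W_j'')\le\ell_{\pi_j'}(W_j')+\ell_{\pi_j''}(W_j'').$$
Here $\pi_j'=(1-p_j)\delta_0+p_j\pi$ and $\pi_j''=p_j\delta_0+(1-p_j)\check\pi$, with $\check\pi$ the reflection of $\pi$. Apply the first case twice. ∎

The remaining lemmas serve the converse. For a bounded random vector $\xi$ in $\mathbb R^d$, put
$$\Gamma(\xi)=\sup\big\{Ee^{\langle s,\xi\rangle-|s|^2/2}:s\in[0,\infty)^d\cup(-\infty,0]^d\big\}\ge1.$$

**LEMMA 3.5.** *Let $\xi$ be a uniformly random permutation of $d$ real numbers whose empirical law $\nu$ has $r$ atoms. Then $\Gamma(\xi)\le(d+1)^re^{dJ(\nu)}$.*

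*Proof.* Fix $s$ with all coordinates of one sign. Put $h_a(x)=e^{s_ax-s_a^2/2}$ and $\pi=d^{-1}\sum_a\delta_{s_a}$, so that $L_\pi=d^{-1}\sum_ah_a$.

The vector $\xi$ is distributed as an i.i.d. sample from $\nu$ conditioned to have empirical law $\nu$. That event has probability at least $(d+1)^{-r}$ by [4, Theorem 11.1.4]. On it, the product of the values of $L_\pi$ at the sample points is $\exp(d\int\ell_\pi d\nu)$. Hence
$$E\prod_ah_a(\xi_a)\le(d+1)^r\exp\Big(d\int\ell_\pi\,d\nu\Big)\prod_a\int\frac{h_a}{L_\pi}\,d\nu.$$
The factors in the last product have arithmetic mean 1, so the product is at most 1. Now use Lemma 3.3(ii). ∎

The next lemma realizes $\xi$ by normalized sums of errors with the prescribed marginal.

**LEMMA 3.6.** *Let $\xi$ be a bounded centred random vector in $\mathbb R^d$, and let $\delta>0$. If the disjoint finite sets $B_1,\dots,B_d$ are all large enough, there is a $2\Gamma(\xi)$-WOD vector $(\varepsilon_i)$, indexed by their union and with marginals $F$, such that*
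$$T=\Big(|B_a|^{-1/2}\sum_{i\in B_a}\varepsilon_i\Big)_{a\le d}$$
*can be coupled with $\xi$ so that $E|T-\xi|_1\le\delta$.*

*Proof. Step 1: construction.* Let $\zeta$ be independent of $\xi$, with i.i.d. coordinates having a smooth symmetric density supported in $[-1,1]$. Since $Ee^{\langle s,\zeta\rangle}\le e^{|s|^2/2}$, replacing $\xi$ by $(1-\lambda)\xi+\lambda\zeta$ does not increase $\Gamma$. Taking $\lambda$ small, we may assume that $\xi$ has a density $q\in C_c^\infty(\mathbb R^d)$ with respect to the law of a standard normal vector $G$. Then
$$Eq(G+s)=Ee^{\langle s,\xi\rangle-|s|^2/2},\qquad Eq(G)=1,\qquad E\nabla q(G)=E\xi=0.\tag{3.3}$$

Let $\eta>0$; it will be fixed in Step 3 in terms of $q$, $d$ and $\delta$. Choose a continuous nondecreasing $\psi$ on $[0,1]$ with $\int\psi=0$, $\int\psi^2=1$ and $\|F^{-1}-\psi\|_2\le\eta$. Under $P_0$, let the $U_i$ be i.i.d. uniform on $[0,1]$. For $i\in B_a$ put $v_i=|B_a|^{-1/2}e_a\in\mathbb R^d$, where $e_a$ is the $a$th unit vector, and define
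$$S=\sum_iv_i\psi(U_i),\qquad dP=\frac{q(S)}{E_0q(S)}\,dP_0.$$

Limits below are taken as $N_*=\min_a|B_a|\to\infty$, with $q$ and $\psi$ fixed. By the central limit theorem, $E_0q(S)\to1$, and under $P$ the vector $S$ converges in law to $\xi$. It stays in the support of $q$, so it can be coupled with $\xi$ with $E|S-\xi|_1\to0$.

Since $q$ is Lipschitz, the $P$-density of $U_i$ is $1+o(1)$, uniformly on $[0,1]$ and in $i$. Let $H_i$ be the corresponding distribution function and put $\varepsilon_i=F^{-1}(H_i(U_i))$. Under $P$, each $\varepsilon_i$ has exactly the law $F$.

*Step 2: orthant inequalities.* By Lemma 3.1(ii), it suffices to treat $(U_i)$. Fix $u_i\in[0,1)$ and put
$$\Delta_i=\psi(u_i+(1-u_i)U_i)-\psi(U_i),\qquad S'=S+\sum_iv_i\Delta_i,\qquad \tau=\sum_iv_iE_0\Delta_i.$$
Here $0\le\Delta_i\le2\|\psi\|_\infty$, so $\tau\in[0,\infty)^d$. Under $P_0$, the variable $u_i+(1-u_i)U_i$ has the law of $U_i$ given $U_i>u_i$. Therefore
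$$\frac{P(U_i>u_i\text{ for all }i)}{\prod_iP(U_i>u_i)}=\frac{E_0q(S')}{E_0q(S)}\prod_i\frac{E_0q(S)}{E_0q(S+v_i\Delta_i)}.\tag{3.4}$$

All estimates that follow are uniform in $(u_i)$. The vector $S_{(i)}=S-v_i\psi(U_i)$ is independent of $\Delta_i$, and
$$q(S+v_i\Delta_i)-q(S)=\Delta_i\big(\langle v_i,\nabla q(S_{(i)})\rangle+O(|v_i|^2)\big).$$
By (3.3), $E_0\nabla q(S_{(i)})\to0$. As $\Delta_i\ge0$, the expectation of the last display is $o(|v_i|E_0\Delta_i)$. Thus the product in (3.4) equals $\exp(o(1)|\tau|_1)$.

The vector $S'$ has mean $\tau$, and $q$ has compact support. Hoeffding's inequality for the coordinate with the largest mean gives $E_0q(S')\le C\exp(-|\tau|_1^2/C)$. Hence there is $\tau_0$ such that, for large $N_*$, (3.4) is at most 1 whenever $|\tau|_1\ge\tau_0$.

If $|\tau|_1\le\tau_0$, then
$$E_0|S'-S-\tau|^2\le\sum_i|v_i|^2E_0\Delta_i^2\le2\|\psi\|_\infty\tau_0N_*^{-1/2}\to0.$$
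The translates of $q$ are uniformly bounded and uniformly Lipschitz. So $E_0q(S')=Eq(G+\tau)+o(1)\le\Gamma(\xi)+o(1)$ by (3.3). Hence (3.4) is at most $2\Gamma(\xi)$ for large $N_*$.

For lower orthants use $\Delta_i=\psi(u_iU_i)-\psi(U_i)\le0$. Then $\tau\in(-\infty,0]^d$, and the same argument applies.

*Step 3: comparison of $T$ and $S$.* We have $T-S=\sum_iv_i\chi_i(U_i)$, where $\chi_i=F^{-1}\circ H_i-\psi$. Since $H_i'=1+o(1)$ and $\psi$ is uniformly continuous, for large $N_*$,
$$\|\chi_i\|_2\le\|(F^{-1}-\psi)\circ H_i\|_2+\|\psi\circ H_i-\psi\|_\infty\le2\eta.$$
So each coordinate of $T-S$ has $P_0$-variance at most $4\eta^2$. As $dP/dP_0\le2\|q\|_\infty$, its $P$-variance is at most $8\|q\|_\infty\eta^2$. Finally, the $P$-mean of $T-S$ is $-ES$, which tends to $-E\xi=0$. Taking $\eta$ small and then $N_*$ large proves the lemma. ∎

The last lemma assembles such vectors into one infinite sequence. An *$(n,d)$-segment* is an index set $\{i:A_{ni}\subset[(j-1)d/K_n,jd/K_n)\}$ with $1\le j\le K_n/d$.

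**LEMMA 3.7.** *Let $d_k\ge1$ be integers and let $\gamma_k>0$. Suppose that, for each $k$ and all large $n$, every $(n,d_k)$-segment is assigned an $e^{\gamma_kd_k}$-WOD law with marginals $F$. Then there are integers $i_1<n_1<i_2<n_2<\cdots$ and a sequence $\{\varepsilon_i\}$ with marginal $F$ such that:*

(a) *the errors in each $(n_k,d_k)$-segment contained in $(i_k,n_k]$ have the assigned law;*

(b) *the first $n$ errors are independent for $n<i_1$, and are $\exp((\gamma_k+1/k)K_n)$-WOD for $i_k\le n<i_{k+1}$.*

*Each of $i_1,n_1,i_2,\dots$ can in turn be taken as large as desired.*

*Proof.* Given the earlier choices, take $i_k$ so large that
$$K_{i_k}\ge k\Big(\gamma_kd_k+\sum_{l<k}\gamma_lK_{n_l}\Big).$$
Then take $n_k$ such that $K_{n_k}/n_k\le K_n/n$ for all $n\le n_k$. There are arbitrarily large such integers, because $K_n/n\to0$. Make the segments in (a) and all remaining single errors mutually independent.

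Let $i_k\le n<i_{k+1}$. If $n\le n_k$, the number of segments of stage $k$ that meet $[1,n]$ is at most $nK_{n_k}/(n_kd_k)+1\le K_n/d_k+1$. If $n>n_k$, the same bound holds because $K_n\ge K_{n_k}$. By Lemma 3.1(ii), the logarithm of the coefficient is at most $\gamma_k(K_n+d_k)+\sum_{l<k}\gamma_lK_{n_l}$. This gives (b). ∎

## 4. PROOFS OF THE RESULTS

**4.1. Proof of Theorem 2.1.** (i) We prove a conditional version, which will be used again in Section 4.3.

*Claim 1. Let the errors be in $\mathcal E_c$, and let $\Omega_n$ be events with probabilities bounded away from zero along some subsequence. Along that subsequence the laws $E[\hat\nu_n\mid\Omega_n]$ are tight, and their limit points satisfy $J\le\kappa c$.*

Let $\mu_n$ be the conditional law, given $\Omega_n$, of $Z_n$ evaluated at an independent uniform point of $I_n$. In the Haar case use $[0,1)$ in place of $I_n$. Then $\mu_n$ differs from $E[\hat\nu_n\mid\Omega_n]$ by $o(1)$ in total variation. We show that
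$$\limsup\int\ell_\pi\,d\mu_n\le\kappa c\qquad\text{for every }\pi\in\Pi.\tag{4.1}$$

In the Haar case, apply Lemma 3.4 to $T_{n1},\dots,T_{nK}$, whose weights are nonnegative. Dividing by $K$ and using Lemma 3.2(ii) gives (4.1).

In general, put $\Lambda=(4D+1)/K$. For $u\in[0,\Lambda)$ and large $n$, Lemma 3.2(i) shows that the variables $Z_n(u+j\Lambda)$ with $u+j\Lambda\in I_n$ involve disjoint sets of errors. Their weights are $O(N^{-1/2})$. Apply Lemma 3.4 to them and integrate over $u$. This gives
$$\int_{I_n}E[\ell_\pi(Z_n(t))\mid\Omega_n]\,dt\le2\Lambda\log\frac{g(n)}{P(\Omega_n)}+o(1),$$
and (4.1) follows.

For $s>0$ and $\pi=\frac12(\delta_0+\delta_{\pm s})$ we have $\ell_\pi(x)\ge s(\pm x-s/2)^+-\log2$. Hence
$$\limsup\int(|x|-s/2)^+d\mu_n\le2(\kappa c+\log2)/s.$$
So the $\mu_n$ are uniformly integrable, and in particular tight. Since $\ell_\pi$ is continuous and bounded below, (4.1) passes to every limit point. This proves Claim 1.

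If $\Omega_n$ is the whole space, then $\mu_n$ is centred. By uniform integrability so are its limit points, which proves (i).

(ii) Take $d_k=k$ and $\gamma_k=k/2+1$. On each $(n,k)$-segment $B$, use Lemma 3.6 with $d=1$, $\delta=1$ and $\xi$ uniform on $\{-k,k\}$. Here $2\Gamma(\xi)\le2e^{k^2/2}\le e^{\gamma_kk}$. Then permute the coordinates at random. This makes them exchangeable, and it preserves the marginals, the coefficient and the sum $T=|B|^{-1/2}\sum_{i\in B}\varepsilon_i$.

Apply Lemma 3.7, taking $i_k$ so large that $\log g(n)\ge(\gamma_k+1/k)K_n$ for all $n\ge i_k$. The resulting sequence has dominating coefficients $g(n)$.

Let $n=n_k$. Suppose that $t\in I_n$ and that all nonzero weights $w_{ni}(t)$ have their indices in one of the segments $B$ of Lemma 3.7(a). If $n_k$ is large enough, this excludes a set of $t$ of measure $O(1/k)$. Write
$$Z_n(t)=\frac T{\sigma_n(t)|B|^{1/2}}+Y,\qquad Y=\frac1{\sigma_n(t)}\sum_{i\in B}\Big(w_{ni}(t)-\frac1{|B|}\Big)\varepsilon_i.$$
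The coefficients of $Y$ sum to zero, and their squares sum to at most 1. By exchangeability, $EY^2\le1-E\varepsilon_i\varepsilon_{i'}\le2$, where $i\ne i'$ are any two indices in $B$.

Moreover $\sigma_n(t)|B|^{1/2}\le C\sqrt k$ and $P(|T|<k/2)\le2/k$. Chebyshev's inequality now gives $P(|Z_n(t)|\le k^{1/4})=O(1/k)$. Hence $E\hat\nu_{n_k}([-k^{1/4},k^{1/4}])=O(1/k)$, which proves (ii). ∎

**4.2. Proof of Theorem 2.2.** We first prove the following.

*Claim 2. Let $\nu_k$ be centred laws with finite support such that $\limsup J(\nu_k)\le c$, and let $\delta_k>0$. In the Haar case there are a sequence in $\mathcal E_c$ and sample sizes $n_k\to\infty$ such that $E\beta(\hat\nu_{n_k},\nu_k)\le\delta_k$.*

By perturbing the masses slightly and recentring, we may assume that $\nu_k$ has rational masses. Lemma 3.3(iii) shows that the condition on $J$ can be preserved. Let $\nu_k$ have $r_k$ atoms. Choose a common denominator $d_k$ of its masses so large that $2(d_k+1)^{r_k}\le e^{d_k/k}$, and put $\gamma_k=J(\nu_k)+1/k$.

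Let $\xi$ be a uniformly random permutation of $d_k$ numbers with empirical law $\nu_k$. It is centred, and $2\Gamma(\xi)\le e^{\gamma_kd_k}$ by Lemma 3.5. For large $n$, apply Lemma 3.6 with $\delta=\delta_k/2$ to the $d_k$ sets $B_{nj}$ inside each $(n,d_k)$-segment. Any other errors in the segment are taken independent. Lemma 3.7 then produces a sequence in $\mathcal E_c$.

Every realization of $\xi$ has empirical law exactly $\nu_k$. So in each segment of Lemma 3.7(a), the empirical law of the $d_k$ sums $T_{n_kj}$ is at expected $\beta$-distance at most $\delta_k/2$ from $\nu_k$. The proportion of cells outside these segments is at most $i_k/n_k+2d_k/K_{n_k}$. By Lemma 3.2(ii) and the convexity of $\beta$,
$$E\beta(\hat\nu_{n_k},\nu_k)\le\frac{\delta_k}2+2\Big(\frac{i_k}{n_k}+\frac{2d_k}{K_{n_k}}\Big)+C\Big(\frac{K_{n_k}}{n_k}\Big)^{1/2}.$$
This is at most $\delta_k$ if $n_k$ is chosen large enough, which proves Claim 2.

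Conditional expectations with respect to finite partitions, together with Lemma 3.3(i), show that finitely supported laws are dense in $\mathcal H_c$. By separability we can choose finitely supported $\nu_k\in\mathcal H_c$ such that every element of $\mathcal H_c$ is the limit of a subsequence. Claim 2 with $\delta_k=1/k$ gives the first assertion. The second follows from the first and Theorem 2.1(i). ∎

**4.3. Proof of Theorem 2.3.** The maximum defining $\alpha_c(z)$ exists because $J$ is lower semicontinuous and $J(\delta_0)=0$. For $\pi\in\Pi$ put
$$h_\pi(x)=\tfrac12\big(\ell_\pi(x)+\ell_\pi(-x)\big).$$
This function is even and convex, so it is nondecreasing in $|x|$. Since $\Pi$ is closed under reflection, $\int h_\pi d\nu\le J(\nu)$ for every $\nu$.

(i) If $\nu(\{|x|\ge z\})=p$, then
$$\int\ell_\pi\,d\rho_{p,z}=ph_\pi(z)+(1-p)h_\pi(0)\le\int h_\pi\,d\nu\le J(\nu).$$
Thus $J(\nu)\le\kappa c$ implies $p\le\alpha_{\kappa c}(z)$, whether or not $\nu$ is centred.

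Suppose that the events $\Omega_n=\{M_n(z)>\alpha_{\kappa c}(z)+\delta\}$ have probabilities bounded away from zero along a subsequence. Claim 1 gives a limit point $\nu$ of $E[\hat\nu_n\mid\Omega_n]$ with $J(\nu)\le\kappa c$. The set $\{|x|\ge z\}$ is closed, so its $\nu$-measure is at least $\alpha_{\kappa c}(z)+\delta$. This is a contradiction.

(ii) Let $p=\alpha_c(z)$ and $\nu_k=\rho_{p,z+1/k}$. By Lemma 3.3(iii), $J(\nu_k)\le c+O(1/k)$. Apply Claim 2 with $\delta_k=k^{-2}$. Testing against the function $\min\{1,k(|x|-z)^+\}$ gives
$$M_{n_k}(z)\ge p-k\,\beta(\hat\nu_{n_k},\nu_k).$$
The last term tends to zero in probability. Together with (i), this proves (ii).

(iii) By Lemma 3.3(iv), $J(\rho_{p,z})=0$ if and only if $1+p(\cosh sz-1)\le e^{s^2/2}$ for all $s$. This gives the formula for $\alpha_0(z)$. The second assertion is Lemma 3.3(v). ∎

**4.4. Proof of Theorem 2.4.** We first study $V$. It is nondecreasing, and it is concave because $J$ is convex. Lemma 3.3(iv) gives $V(0)=1$. Let $\pi^{(a)}$ be the law of the absolute value of an $N(0,a)$ variable. Completing the square shows that
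$$L_{\pi^{(a)}}(x)\ge(1+a)^{-1/2}\exp\Big(\frac{ax^2}{2(1+a)}\Big),\qquad x\ge0.\tag{4.2}$$

*Large $c$.* For $c>0$ take $\pi=\frac12(\delta_0+\pi^{(c)})$. By (4.2),
$$\ell_\pi(x)\ge\frac{c\,(x^+)^2}{2(1+c)}-\log(2\sqrt{1+c})$$
for all $x$. Lemma 3.3(ii), applied to $\pi$ and to its reflection, yields
$$V(c)\le4(1+1/c)\big(c+\log(2\sqrt{1+c})\big).$$
Conversely, $\ell_\pi(x)\le(x^+)^2/2$ for every $\pi$ carried by $[0,\infty)$. So $J(\rho_{1,z})\le z^2/4$, and $V(c)\ge4c$. Hence $V$ is finite and $V(c)=4c+O(\log c)$ as $c\to\infty$.

*Small $c$: lower bound.* Let $z^2=1+\delta$ with $\delta\downarrow0$. Substituting $u=sz$ and using $1-e^{-y}\le y$, we get
$$b(z)\le\sup_{u>0}\ \coth u\,\Big(\log\cosh u-\frac{u^2}{2z^2}\Big)^+.$$
The continuous function $u^{-2}\log\cosh u$ is less than $1/2$ for $u>0$ and tends to 0 at infinity. So the positive part vanishes unless $u\le u_\delta$, where $u_\delta\to0$. On that range $\log\cosh u=u^2/2-(1+o(1))u^4/12$. Therefore
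$$b(z)\le(1+o(1))\sup_{u>0}\Big(\frac{\delta u}2-\frac{u^3}{12}\Big)=(1+o(1))\frac{\sqrt2}3\,\delta^{3/2}.$$
By Lemma 3.3(v), $J(\rho_{1,z})\le(1+o(1))\delta^3/9$. Hence $V(c)\ge1+(1-o(1))(9c)^{1/3}$.

*Small $c$: upper bound.* Let $\nu\in\mathcal H_c$, and put $\theta=(9c)^{1/3}$ and $R^2=8\log(\sqrt2/c)$. The estimates below are uniform in $\nu$.

For $\pi=(1-c)\delta_0+c\,\pi^{(1)}$ we have $\ell_\pi\ge\log(1-c)$ everywhere, and (4.2) gives $\ell_\pi(x)\ge x^2/8$ for $x\ge R$. Using this $\pi$ and its reflection,
$$\int_{|x|>R}x^2\,d\nu\le16\,(c-\log(1-c))=O(c).\tag{4.3}$$

Next take $\pi=(1-\lambda)\delta_0+\lambda\delta_s$ with $\lambda=\theta/3$ and $s^2=2\theta$. Then $\ell_\pi(x)=\log(1+\lambda(e^{sx-s^2/2}-1))$. Since $R^2=O(\log(1/\theta))$, Taylor expansion gives, uniformly for $|x|\le R$,
$$\begin{aligned}
h_\pi(x)&=\frac{\lambda s^2}2(x^2-1)+\frac{\lambda s^4}{24}(x^4-6x^2+3)-\frac{\lambda^2s^2}2x^2+o(\theta^3)\\
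&=\frac{\theta^2(1-\theta)}3(x^2-1)+\frac{\theta^3}{18}(x^2-1)^2-\frac{2\theta^3}9+o(\theta^3).
\end{aligned}$$
In particular $h_\pi(R)>0$ for small $c$, so $h_\pi>0$ for $|x|>R$. Drop the term containing $(x^2-1)^2$ and use $\int h_\pi d\nu\le c=\theta^3/9$. This gives
$$\int_{|x|\le R}(x^2-1)\,d\nu\le\theta+o(\theta).$$
With (4.3) we obtain $V(c)\le1+\theta+o(\theta)$. This proves the expansion at 0. Together with concavity, it also shows that $V$ is continuous on $[0,\infty)$.

*The integrated variance.* By Lemma 3.2(ii),
$$N\int_0^1\operatorname{Var}f_n(t)\,dt=(1+o(1))\int x^2\,d\bar\nu_n.$$
Let $\tilde\nu_n$ be the average of the laws of $T_{n1},\dots,T_{nK}$, and put $c_n=K^{-1}\log g(n)$. Since $F$ is strictly sub-Gaussian, Lemma 3.4 with $\omega=0$ shows that $\tilde\nu_n\in\mathcal H_{c_n}$. By Lemma 3.2(ii) and Minkowski's inequality,
$$\Big(\int x^2\,d\bar\nu_n\Big)^{1/2}\le V(c_n)^{1/2}+CN^{-1/2}.$$
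As $V$ is continuous and nondecreasing, the upper limit of $\int x^2d\bar\nu_n$ is at most $V(c)$ for every sequence in $\mathcal E_c$.

For the sequence of Theorem 2.2, every $\nu\in\mathcal H_c$ is a limit point of $\{\bar\nu_n\}$. By Fatou's lemma, the upper limit of $\int x^2d\bar\nu_n$ is then at least $V(c)$. ∎
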